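# Minimax limits of wavelet thresholding for step signals with Cauchy noise on the coefficients

Claude

*Autonomous unpublished manuscript*

When the wavelet coefficients of a signal carry independent Cauchy errors, Maximum A Posteriori (MAP) estimation leads to the double thresholding rules of Antoniadis, Leporini and Pesquet. We determine how far these rules can be improved in quadratic risk, for a small known noise scale $\varepsilon$, compactly supported wavelets, and bounded step signals with at most $k$ jumps, $2\le k\le\varepsilon^{-2}$. Among coefficientwise rules, double thresholding is minimax up to a constant, with risk of order $(k\varepsilon^2)^{1/3}$. For the Haar wavelet and $k\ge3$, no estimator has a better rate. For every Lipschitz wavelet, however, the minimax risk is $\min\{k^{5/2}\varepsilon^2,(k\varepsilon^2)^{5/11}\}$, up to a factor $\exp(C\sqrt{\log(1/\varepsilon)})$. For fixed $k$, a factor of this form is unavoidable, and the risk falls from $\varepsilon^{2/3}$ to $\varepsilon^{2-o(1)}$. The gain rests on an inequality showing that a large coefficient of a step function must leave traces at finer scales.

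*Key Words and Phrases:* wavelets, Cauchy noise, double thresholding, minimax lower bounds, persistence across scales.

## 1 Introduction

Wavelet thresholding separates signal from noise by the size of the coefficients. Under Gaussian noise, this loses only logarithmic factors on piecewise polynomials (DONOHO and JOHNSTONE, 1994). Under Cauchy noise, large coefficients are also suspect. ANTONIADIS *et al.* (2002) showed that i.i.d. Cauchy noise coefficients and exponential power priors with exponent at most one give MAP rules that discard both small and large observations. Related rules appear in KRIM and SCHICK (1999). The 2002 paper left the minimax behaviour of its estimators open.

We study the sequence form of that model,

$$Y_\lambda=\theta_\lambda(f)+\varepsilon\xi_\lambda,\qquad \theta_\lambda(f)=\langle f,\psi_\lambda\rangle, \tag{1}$$

where $(\psi_\lambda)$ is an orthonormal wavelet basis of $L^2(\mathbb R)$ and the $\xi_\lambda$ are i.i.d. standard Cauchy variables. The usual calibration with $K$ samples and inverse noise scale $\bar\alpha$ is $\varepsilon=1/(\bar\alpha\sqrt K)$.

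Let $\mathcal S_k$ be the set of step functions on $\mathbb R$ that vanish outside $[0,1]$, satisfy $|f|\le1$ and have at most $k$ jumps. Put

$$R(k,\varepsilon)=\inf_{\hat f}\sup_{f\in\mathcal S_k}\mathrm E\|\hat f-f\|_2^2 .$$

Let $R_1(k,\varepsilon)$ be the same infimum over *coefficientwise* rules $\hat f=\sum\delta_\lambda(Y_\lambda)\psi_\lambda$, where the functions $\delta_\lambda$ may depend on $k$ and $\varepsilon$.

Earlier theory for non-Gaussian noise mostly concerns other settings. AVERKAMP and HOUDRÉ (2003, 2005) analysed thresholding under moment conditions, and used a median prefilter for heavier tails. DONOHO and YU (2000) and BROWN *et al.* (2008) also rely on local medians. These median methods exploit independence in time, whereas an outlier in (1) is an entire wavelet. The idea that singularities can be recognized by their persistence across scales goes back at least to MALLAT and HWANG (1992). It underlies the footprints of DRAGOTTI and VETTERLI (2003), and tree rules such as that of AUTIN (2008) likewise consult finer scales. We know of no earlier result that determines the value of this information in model (1).

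In this paper we obtain the following rates, for compactly supported wavelets, small $\varepsilon$ and $2\le k\le\varepsilon^{-2}$. Write

$$\ell=\log(1/\varepsilon),\qquad r(k,\varepsilon)=\min\{k^{5/2}\varepsilon^2,\ (k\varepsilon^2)^{5/11}\}.$$

| Estimators | Wavelet | Minimax risk |
|---|---|---|
| coefficientwise | any bounded wavelet | of order $(k\varepsilon^2)^{1/3}$ |
| all | Haar, with $k\ge3$ | of order $(k\varepsilon^2)^{1/3}$ |
| all | Lipschitz | between $c\,r(k,\varepsilon)$ and $r(k,\varepsilon)e^{C\sqrt\ell}$ |
| all | Lipschitz, with $k$ fixed | $\varepsilon^2\exp\{\Theta(\sqrt\ell)\}$ |

Thus the Haar basis, the natural one for step functions, is worse than every Lipschitz basis by a power of $\varepsilon$ when $k\ge3$ is fixed. Section 2 treats coefficientwise rules and constructs better estimators. Section 3 gives the signals that limit all estimators.

## 2 Thresholding within and across scales

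We always assume that:

A1. $\phi$ and $\psi$ are the real scaling function and wavelet of an orthonormal multiresolution analysis. They are bounded and supported in $[0,L]$, with $L$ an integer, and satisfy $\int\phi=1$, $\sum_u\phi(\cdot-u)=1$ and $\int\psi=0$.

Where stated, we also assume that:

A2. $\phi$ and $\psi$ are Lipschitz on $\mathbb R$.

A2 holds for the eight-tap symlet used by ANTONIADIS *et al.* (2002); see DAUBECHIES (1992, Chapters 7 and 8). It fails for the Haar wavelet. Positive constants $c,C,\dots$ depend only on $\phi$ and $\psi$. Throughout, $\varepsilon$ is smaller than such a constant and $2\le k\le\varepsilon^{-2}$.

For $\lambda=(j,u)$ with $j\ge0$, set $\psi_\lambda=2^{j/2}\psi(2^j\cdot-u)$ and $I_\lambda=2^{-j}[u,u+L]$. For $j=-1$, set $\psi_\lambda=\phi(\cdot-u)$ and $I_\lambda=[-L,L]$. We call $j_\lambda=j$ the level. Only indices with $-L<u<2^j$ carry signal, and we retain only these.

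Let $\tilde I_\lambda$ be the interval concentric with $I_\lambda$ and three times as long. Write $\nu\prec\lambda$ if $j_\nu>j_\lambda$ and $\tilde I_\nu\subset\tilde I_\lambda$. This is a strict partial order, and

$$j_\nu>j_\lambda\ \text{ and }\ I_\nu\cap I_\lambda\ne\emptyset\quad\Longrightarrow\quad\nu\prec\lambda. \tag{2}$$

A point lies in at most $C$ intervals $\tilde I_\lambda$ of each level. At most $C2^i$ indices $\nu\preceq\lambda$ have level $j_\lambda+i$.

For a step function vanishing outside $[0,1]$, let $q_\lambda$ be its number of jumps in $\tilde I_\lambda$. If $q_\lambda=0$, then $\theta_\lambda=0$. For $f\in\mathcal S_k$ and a constant $B\ge1$,

$$\sum_{j_\lambda=j}q_\lambda\le Ck,\qquad |\theta_\lambda|\le b_{j_\lambda},\quad\text{where } b_j=B2^{-j/2}. \tag{3}$$

LEMMA 1. *Let $p$ be the density of $\varepsilon\xi$. Let $\bar p$ be the density of $a+\varepsilon\xi$, where $a$ is independent of $\xi$ and uniform on $[\mu,2\mu]$. Then, for all $b,\mu>0$,*

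$$\mathrm E\min(\varepsilon^2\xi^2,b^2)\le2\varepsilon b,\qquad \bar p\le51(1+\mu/\varepsilon)\,p.$$

PROOF. The first bound follows by integrating $\mathrm P(|\xi|\ge t)\le1/t$. If $|y|\ge4\mu$, then $|y-a|\ge|y|/2$, so $\bar p(y)\le4p(y)$. Otherwise, multiply $\bar p(y)\le\min\{1/\mu,1/(\pi\varepsilon)\}$ by $1/p(y)\le\pi(\varepsilon+16\mu^2/\varepsilon)$. □

### 2.1 Coefficientwise rules

We recall Corollary 3 of ANTONIADIS *et al.* (2002). For a Laplace prior of scale $\alpha$, the MAP rule is zero if $\alpha\le\varepsilon$. If $\alpha>\varepsilon$, it is

$$\delta(y)=\operatorname{sign}(y)\,(|y|-\chi_L)\,\mathbb 1\{\chi_L<|y|<\chi_U\}. \tag{4}$$

Here $\chi_L=\alpha-\sqrt{\alpha^2-\varepsilon^2}\le\varepsilon$, and $\chi_U$ is the unique larger point at which $\log(1+\chi^2/\varepsilon^2)-\chi/\alpha$ takes the same value as at $\chi_L$. This root depends continuously on $\alpha$. It tends to $\varepsilon$ as $\alpha\downarrow\varepsilon$, and to infinity as $\alpha\to\infty$.

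PROPOSITION 1. *Under A1,*

$$c(k\varepsilon^2)^{1/3}\le R_1(k,\varepsilon)\le C(k\varepsilon^2)^{1/3}.$$

*The upper bound is attained by the MAP rule with level-dependent Laplace priors.*

PROOF. Let $2^{j_0}\le(k/\varepsilon)^{2/3}<2^{j_0+1}$. Use the zero rule at levels above $j_0$. For $j\le j_0$ we have $b_j\ge\varepsilon$, so we may choose $\alpha$ with $\chi_U=2b_j$. Considering separately $|Y_\lambda|<\chi_U$ and $|Y_\lambda|\ge\chi_U$ gives

$$|\delta(Y_\lambda)-\theta_\lambda|\le\varepsilon+\min(|\varepsilon\xi_\lambda|,3b_j).$$

By Lemma 1 and (3), the risk is at most $C(\varepsilon2^{j_0/2}+k2^{-j_0})\le C(k\varepsilon^2)^{1/3}$.

For the lower bound, choose an interval $A\subset[0,L]$ with $\kappa=\int_A\psi>0$. For a large constant $D$, let $j$ be the least level with $2^j\ge D(k/\varepsilon)^{2/3}$. Put

$$M=\lfloor2^j/L\rfloor,\qquad s=\lfloor k/2\rfloor,\qquad w=s/M,\qquad \mu=\kappa2^{-j/2}/2 .$$

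Select $s$ of the pulses $f_u=\mathbb 1_A(2^j\cdot-uL)$, $0\le u<M$, uniformly at random. Multiply their sum by an independent variable uniform on $[1/2,1]$. The resulting signal lies in $\mathcal S_k$. Each of its coefficients $\theta_{j,uL}$ is zero with probability $1-w$, and otherwise uniform on $[\mu,2\mu]$.

Since $k\le\varepsilon^{-2}$, we have $w(1+\mu/\varepsilon)\le C/D$. For large $D$, Lemma 1 gives $w\bar p\le(1-w)p$. The Bayes risk of any $\delta(Y_{j,uL})$ is therefore at least

$$w\int\{\delta^2+(\mu-\delta)_+^2\}\,\bar p\ \ge\ w\mu^2/2 .$$

Summing over $u$ gives $s\mu^2/2\ge c(k\varepsilon^2)^{1/3}$. □

Estimating $\alpha$ from the data at each level does not remove this obstruction. Suppose that $k\varepsilon^2$ is small enough to give $\mu\ge4\varepsilon$, and fix a sum of $s$ of the pulses. Count the occupied positions with $|Y|\ge\mu$, and the empty positions with $\mu/2<|Y|<\mu$. These counts are independent binomials with means at least $cs$, so both exceed $cs/2$ with probability bounded below. If the rule is zero or $\chi_U\le\mu$, it discards the first group. Otherwise it keeps the second. In either case the loss is at least $c's\mu^2$.

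Nor will a bounded number of neighbours give the rate $\varepsilon^{2-o(1)}$.

COROLLARY 1. *If each coefficient is estimated from at most $m$ observations whose indices are fixed in advance, the maximal risk on $\mathcal S_2$ is at least $c_m\varepsilon^{2m/(m+1)}$, for some $c_m>0$.*

PROOF. Use the same pulses, with $j$ the least level such that $2^j\ge D_m\varepsilon^{-2m/(m+1)}$. We have $p(y-\theta)/p(y)\le2(1+\theta^2/\varepsilon^2)$. For any $m$ observations, the likelihood ratio of $f_u$ to the zero signal is thus at most $(2+C2^{-j}\varepsilon^{-2})^m$, which is at most $M$ for large $D_m$. Hence

$$\mathrm E_0\,\hat\theta_{j,uL}^2+M^{-1}\mathrm E_{f_u}(\hat\theta_{j,uL}-2\mu)^2\ge2\mu^2/M .$$

Summing over $u$ shows that the maximal risk is at least $\mu^2$. □

### 2.2 Wavelet coefficients of step functions

The *height* of a set of indices is the largest size of a chain that it contains for $\prec$. Its *height at $\lambda$* is the height of its intersection with $\{\nu:\nu\preceq\lambda\}$. Both quantities are subadditive under unions.

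The next inequality is our main tool. It says that a large coefficient requires many jumps, substantial energy at finer scales, or a long chain of large coefficients.

LEMMA 2. *Assume A1 and A2. Let $g$ be a step function vanishing outside $[0,1]$, with coefficients $\theta_\nu$, and let $\tau>0$. Let $h_\lambda$ be the height at $\lambda$ of $\{\nu:|\theta_\nu|>\tau\}$, and put*

$$V_\lambda=\sum_{\nu\preceq\lambda}2^{-(j_\nu-j_\lambda)/2}\min(\theta_\nu^2,\tau^2).$$

*There is a constant $C_0\ge1$ such that, for every $\lambda$,*

$$|\theta_\lambda|\le C_0^{h_\lambda}q_\lambda^{5/4}V_\lambda^{1/2}\le C\,C_0^{h_\lambda}\,\tau\,q_\lambda^{3/2}. \tag{5}$$

PROOF. At level $j_\lambda+i$, at most $C\min(2^i,q_\lambda)$ terms of $V_\lambda$ are nonzero. Thus $V_\lambda\le C\tau^2q_\lambda^{1/2}$, which gives the second inequality.

Call $\nu$ *large* if $|\theta_\nu|>\tau$, and *small* otherwise. A small index satisfies $|\theta_\nu|\le V_\nu^{1/2}$, and $\theta_\nu=0$ unless $q_\nu\ge1$. So the first inequality holds for small indices. For large $\lambda$ we use induction on $h_\lambda$. Write $j=j_\lambda$, $q=q_\lambda$ and $V=V_\lambda$.

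*Step 1: the coarse approximation is steep on a fixed fraction of $I_\lambda$.* Let $v=\sum_{j_\nu\le j}\theta_\nu\psi_\nu$, and let $x_0$ be the left endpoint of $I_\lambda$. Then $\theta_\lambda=\langle v-v(x_0),\psi_\lambda\rangle$. For $j\ge0$ this follows from $\int\psi=0$, and for $j=-1$ from $v(-L)=0$. Consequently,

$$m:=\frac1{|I_\lambda|}\int_{I_\lambda}|v'|\ \ge\ c\,2^{3j/2}|\theta_\lambda| .$$

After an affine change of variable, $v'|_{I_\lambda}$ lies in the fixed finite-dimensional space spanned by the restrictions of the $\phi'(\cdot-u)$ to $[0,2L]$. Equivalence of norms gives $|v'|\le Cm$ almost everywhere on $I_\lambda$. Therefore $|v'|\ge m/2$ on a subset of $I_\lambda$ of measure at least $c2^{-j}$.

*Step 2: choice of a point.* Let $\sigma_1$ count the jumps of $g$ in $\tilde I_\lambda$. Let $\sigma_2$ place each term of the sum $V_\lambda$ at the centre of the corresponding $I_\nu$. These measures have masses $q$ and $V$.

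For a finite measure $\sigma$, the Hardy–Littlewood inequality bounds by $C\sigma(\mathbb R)/t$ the measure of the set of points lying in some interval $H$ with $\sigma(H)>t|H|$. We can therefore choose $x\in I_\lambda$ with $|v'(x)|\ge m/2$ such that, for all intervals $H\ni x$,

$$\sigma_1(H)\le C2^j|H|\,q,\qquad \sigma_2(H)\le C2^j|H|\,V.$$

Excluding a null set, we may also require that $x$ is not a jump and that every $\psi_\nu$ is differentiable at $x$.

Suppose that $x\in I_\nu$ and $j_\nu=j+i$ with $i\ge1$. Then $\nu\prec\lambda$ by (2). Moreover, $q_\nu=\sigma_1(\tilde I_\nu)$ and $2^{-i/2}V_\nu\le\sigma_2(\tilde I_\nu)$. Hence

$$q_\nu\le C2^{-i}q,\qquad V_\nu\le C2^{-i/2}V. \tag{6}$$

In particular, $\theta_\nu=0$ unless $2^i\le Cq$.

*Step 3: finer scales must cancel the slope.* The function $g$ is constant near $x$. By A1, so are all its sufficiently fine multiresolution approximations. Differentiating one of them at $x$ gives $v'(x)=-\sum_{j_\nu>j}\theta_\nu\psi_\nu'(x)$, and so

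$$|\theta_\lambda|\le C\sum_{i\ge1}\ \sum_{j_\nu=j+i,\ x\in I_\nu}2^{3i/2}|\theta_\nu|. \tag{7}$$

By (6), the small indices contribute at most

$$C\sum_{2^i\le Cq}2^{5i/4}V^{1/2}\le Cq^{5/4}V^{1/2}.$$

A large index in (7) has $1\le h_\nu<h_\lambda$. The induction hypothesis and (6) give

$$2^{3i/2}|\theta_\nu|\le C\,C_0^{h_\nu}\,2^{3i/2}(2^{-i}q)^{5/4}(2^{-i/2}V)^{1/2}=C\,C_0^{h_\nu}q^{5/4}V^{1/2}.$$

Two large indices in (7) at different levels are comparable by (2), so they have different values of $h_\nu$. Each value thus occurs at most $L+1$ times. For a constant $C'$ independent of $C_0$, we obtain

$$|\theta_\lambda|\le C'\,(1+C_0+\dots+C_0^{h_\lambda-1})\,q^{5/4}V^{1/2}.$$

Taking $C_0=C'+1$ closes the induction. □

### 2.3 Interscale rules

Inequality (5) suggests two tests, one for long chains and one for diffuse energy. Let $\varepsilon^{-2}\le2^J<2\varepsilon^{-2}$, and let $\Lambda$ be the set of indices of level at most $J$. Put

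$$\tau=\varepsilon e^{\sqrt\ell},\qquad n=\lceil8\sqrt\ell\,\rceil,\qquad T_\lambda=\sum_{\nu\in\Lambda,\ \nu\preceq\lambda}2^{-(j_\nu-j_\lambda)/2}\Big(\mathbb 1\{|Y_\nu|>\varepsilon\}-\tfrac12\Big).$$

Call $\lambda\in\Lambda$ *active* if $T_\lambda>\ell^2$, or if $\{\nu\in\Lambda:|Y_\nu|\ge\tau\}$ has height at least $n$ at $\lambda$.

We also define a pilot estimate. Enumerate a countable $L^2$-dense subset of $\mathcal S_k$. Let $\tilde f$ be its first member $g$ for which $\{\nu\in\Lambda:|Y_\nu-\theta_\nu(g)|\ge\tau\}$ has height less than $n$. If there is none, set $\tilde f=0$.

LEMMA 3. *Assume A1 and A2, and let $\eta=\varepsilon e^{C_1\sqrt\ell}$ for a sufficiently large constant $C_1$. For every $f\in\mathcal S_k$, there is an event $\Omega$ of probability at least $1-\varepsilon^3$ on which, for all $\lambda\in\Lambda$:*

*(i) if $\lambda$ is active, then $q_\lambda\ge1$;*

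*(ii) if $\lambda$ is inactive, then $|\theta_\lambda(f)|\le\eta q_\lambda^{5/4}$;*

*(iii) $|\theta_\lambda(\tilde f)-\theta_\lambda(f)|\le\eta k^{3/2}$.*

PROOF. Let $\mathcal O=\{\nu\in\Lambda:|\varepsilon\xi_\nu|\ge\tau\}$. Let $\Omega$ be the event that $\mathcal O$ has height less than $n$ and that $|T_\lambda-\mathrm ET_\lambda|\le\ell^2$ for all $\lambda\in\Lambda$.

The finest member of a chain can be chosen in at most $C\varepsilon^{-2}$ ways, and each other member in at most $C\ell$ ways. So the first condition fails with probability at most

$$C\varepsilon^{-2}(C\ell e^{-\sqrt\ell})^n\le C\varepsilon^4.$$

The squared weights in $T_\lambda$ sum to at most $C\ell$. By Hoeffding's inequality, the second condition fails with probability at most $C\varepsilon^{-2}e^{-c\ell^3}$. Thus $\mathrm P(\Omega)\ge1-\varepsilon^3$.

We now work on $\Omega$. Direct integration gives

$$\mathrm P(|Y_\nu|>\varepsilon)-\frac12=\frac1\pi\arctan\frac{\theta_\nu^2}{2\varepsilon^2}\ \ge\ c\min(\theta_\nu^2/\varepsilon^2,1). \tag{8}$$

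If $q_\lambda=0$, then $\theta_\nu=0$ for all $\nu\preceq\lambda$. In that case $\mathrm ET_\lambda=0$, and neither test is triggered. This proves (i).

For (ii), apply Lemma 2 with threshold $2\tau$. Coefficients above level $J$ are at most $B\varepsilon\le\tau$ in absolute value. Every large index therefore lies in $\Lambda$, and either belongs to $\mathcal O$ or satisfies $|Y_\nu|\ge\tau$. Hence $h_\lambda\le2n$ for inactive $\lambda$.

We also have $\mathrm ET_\lambda\le2\ell^2$. Use (8) for the levels up to $J$. Each finer level $j'$ has at most $Cq_\lambda$ nonzero coefficients below $\lambda$, each bounded by $b_{j'}$. This gives

$$V_\lambda\le C\tau^2\ell^2+Cq_\lambda2^{j_\lambda/2}\varepsilon^3 .$$

If $q_\lambda2^{j_\lambda/2}\varepsilon\le1$, then (5) gives $|\theta_\lambda|\le CC_0^{2n}\tau\ell\,q_\lambda^{5/4}$. Otherwise, (3) gives $|\theta_\lambda|\le B\varepsilon q_\lambda$. Both bounds imply (ii).

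For (iii), every $g$ sufficiently close to $f$ has its set of large residuals contained in $\mathcal O$. The pilot search therefore succeeds. The difference $\tilde f-f$ has at most $2k$ jumps. Its coefficients exceeding $2\tau$ in absolute value lie in the union of two sets of height less than $n$. The second bound in (5) now applies. □

PROPOSITION 2. *Under A1 and A2, $R(k,\varepsilon)\le r(k,\varepsilon)\,e^{C\sqrt\ell}$.*

PROOF. For active $\lambda$, project $Y_\lambda$ onto the interval with centre $\theta_\lambda(\tilde f)$ and radius $\eta k^{3/2}$. Then project the result onto $[-b_{j_\lambda},b_{j_\lambda}]$. Estimate all other coefficients by zero.

On $\Omega$, both intervals contain $\theta_\lambda$. So the error at an active index is at most

$$\min\{|\varepsilon\xi_\lambda|,\ 2\eta k^{3/2},\ 2b_{j_\lambda}\}. \tag{9}$$

The loss never exceeds $C\ell$, so the complement of $\Omega$ contributes at most $C\ell\varepsilon^3$ to the risk. The levels above $J$ contribute at most $Ck\varepsilon^2$.

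On $\Omega$, the active indices lie in the deterministic set $\{\lambda\in\Lambda:q_\lambda\ge1\}$, which has at most $Ck\ell$ elements. By (9) and Lemma 1, they contribute at most $C\ell\varepsilon\eta k^{5/2}$. By (ii) and (3), the inactive indices contribute at most $C\ell\eta^2k^{5/2}$. Thus $R\le k^{5/2}\varepsilon^2e^{C\sqrt\ell}$.

For the other bound, let $j_0$ be the largest level with $2^{j_0}\le k^{10/11}\varepsilon^{-2/11}$. Then $k/2\le2^{j_0}\le2^J$. Modify the estimator by treating every index of level at most $j_0$ as active. By (9), these levels contribute at most $C\varepsilon2^{j_0/2}$. The finer active indices contribute at most $Ck\varepsilon2^{-j_0/2}\le C\varepsilon2^{j_0/2}$. For an inactive index of level $j>j_0$,

$$\theta_\lambda^2\le(\eta^2q_\lambda^{5/2})^{2/5}(b_j^2)^{3/5}\le C\eta^{4/5}q_\lambda2^{-3j/5}.$$

The risk is consequently at most

$$C\big(\varepsilon2^{j_0/2}+k\eta^{4/5}2^{-3j_0/5}+k\varepsilon^2\big)\le(k\varepsilon^2)^{5/11}e^{C\sqrt\ell}.\qquad\square$$

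The pilot requires $k$ and an exhaustive search. It serves only to control rare outliers among the retained coefficients. For a bound in probability, a simple rule suffices.

COROLLARY 2. *Assume A1 and A2, and let $f^*=\sum_{\lambda\ \mathrm{active}}Y_\lambda\psi_\lambda$. This rule does not use $k$, and its coefficients can be computed in $O(|\Lambda|\log|\Lambda|)$ operations. For every $f\in\mathcal S_k$,*

$$\mathrm P\big(\|f^*-f\|_2^2>k^{5/2}\varepsilon^2e^{C\sqrt\ell}\big)\le Ce^{-\sqrt\ell}.$$

PROOF. On $\Omega$, the discarded coefficients were bounded above. For $N$ standard Cauchy variables, Lemma 1 and Markov's inequality applied to $\sum\min(\xi_i^2,t^2)$ give $\mathrm P(\sum\xi_i^2\ge t^2)\le2N/t$. Apply this to the at most $Ck\ell$ indices of $\Lambda$ with $q_\lambda\ge1$, taking $t=k\ell e^{\sqrt\ell}$. Finally, there are $O(|\Lambda|\log|\Lambda|)$ comparable pairs in $\Lambda$. One pass over them, from fine to coarse, gives all the heights and all the $T_\lambda$. □

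## 3 Least favourable examples

We now show that the loss in Proposition 2 relative to the Gaussian order $k\varepsilon^2$ has two real sources. We use the inequalities of Fano and Pinsker and the reduction of Assouad (see TSYBAKOV, 2009).

### 3.1 Narrow pulses

A pulse of norm $\varepsilon e^t$ has about $t$ coefficients above the noise level. Under Cauchy noise, each supplies at most about $t$ nats of information. This is too little to locate the pulse until $t^2$ is of order $\ell$.

PROPOSITION 3. *Under A1, $R(2,\varepsilon)\ge\varepsilon^2e^{c\sqrt\ell}$.*

PROOF. Let $\varepsilon^{-1}\le M=2^j<2\varepsilon^{-1}$. Put $t=c_0\sqrt\ell$ and $\mu=\varepsilon e^t$. The orthogonal functions

$$f_u=\mu2^{j/2}\,\mathbb 1_{[u2^{-j},(u+1)2^{-j})},\qquad0\le u<M,$$

have norm $\mu$ and belong to $\mathcal S_2$ for small $\varepsilon$. At level $j'$, each has at most $C$ nonzero coefficients, of size at most $C\mu2^{-|j'-j|/2}$.

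The Poisson integral formula gives $\mathrm E\log\{1+(\xi+a)^2\}=\log(4+a^2)$. Hence the Kullback–Leibler divergence from the zero signal is

$$\mathrm{KL}(P_{f_u}\|P_0)=\sum_\lambda\log\Big(1+\frac{\theta_\lambda(f_u)^2}{4\varepsilon^2}\Big)\le C\sum_{i\ge0}\log(1+Ce^{2t}2^{-i})\le C(1+t^2).$$

For small $c_0$, this is at most $\frac14\log M$. By Fano's inequality, every estimator of $u$ has average error probability at least $1/2$. The $f_u$ are $\sqrt2\,\mu$ apart, so $R(2,\varepsilon)\ge\mu^2/4$. □

### 3.2 Random staircases

The powers of $k$ come from step functions that imitate a single wavelet, and hence a single outlier. Their approximation error must be undetectable. The next lemma adapts to Cauchy noise the fourth-power bound familiar from Gaussian detection theory (INGSTER and SUSLINA, 2003).

LEMMA 4. *Let $G=G_1+\dots+G_N$, where the $G_i$ are independent centred random functions, supported on disjoint subintervals of $[0,1]$, with $\|G_i\|_2\le\rho\varepsilon$. Let $Q$ be the law of the observations (1) when the signal $G$ is drawn independently of the noise. Then $\mathrm{KL}(Q\|P_0)\le\frac32N\rho^4$.*

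PROOF. We may take $\varepsilon=1$ and consider finitely many indices, since the divergence is the supremum over finite marginals. Write $\xi_\lambda=Z_\lambda/|U_\lambda|$ with independent standard normal variables. Revealing $U$ can only increase the divergence, and given $U$ the noise is Gaussian.

Let $G'$ be an independent copy of $G$, and put $W=\sum_\lambda U_\lambda^2\theta_\lambda(G')\psi_\lambda$. Given $U$, the likelihood ratio of a signal $g$ to zero has expectation $e^{\langle g,W\rangle}$ under the signal $G'$. Jensen's inequality therefore gives

$$\mathrm{KL}(Q\|P_0)\le\mathrm E_{U,G'}\log\mathrm E_G\,e^{\langle G,W\rangle}.$$

Given $W$, the variables $\langle G_i,W\rangle$ are independent and centred. Each is bounded by $\rho$ times the norm of $W$ on the corresponding interval. By Hoeffding's lemma, the logarithm is at most $\rho^2\|W\|_2^2/2$. Finally, $\mathrm E\|W\|_2^2\le3\,\mathrm E\|G'\|_2^2\le3N\rho^2$. □

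Under A2, divide $[0,L)$ into $N$ cells $[x_i,x_i+L/N)$. Choose a uniform point $X_i$ in each cell, independently, and set on that cell

$$S(x)=\psi(x_i)+\frac LN\,\psi'(X_i)\,\mathbb 1\{x\ge X_i\}.$$

Set $S=0$ elsewhere. Then $S$ has at most $3N$ jumps, $\mathrm ES=\psi$ and $|S-\psi|\le C/N$. The restrictions of $S-\psi$ to the cells are independent and centred, with norms at most $CN^{-3/2}$. Fix $N_0$ such that $\|S\|_2\ge1/2$ whenever $N\ge N_0$.

LEMMA 5. *Assume A1 and A2. There is $c_1>0$ such that, for integers $s\ge1$ and $N\ge N_0$ and for $\mu>0$, the conditions*

$$3Ns\le k,\qquad \mu\le c_1\varepsilon N^{5/4},\qquad s\mu^2(1+\mu/\varepsilon)\le c_1 \tag{10}$$

*imply $R(k,\varepsilon)\ge s\mu^2/64$. For the Haar wavelet, the same holds with $N=1$ and without the middle condition.*

PROOF. In the Haar case, take $S=\psi$, which has three jumps. Let $M=\lceil204(1+\mu/\varepsilon)\rceil$, and let $j$ be the least level with $2^j\ge s(M+L)$. Then $[0,1]$ contains $s$ nonoverlapping blocks, each containing the supports of $M$ wavelets of level $j$.

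Treat the blocks independently. With probability $1/2$, leave a block empty. Otherwise, choose one of its $M$ positions $u$ uniformly, draw $a$ uniformly from $[\mu,2\mu]$, draw a copy of $S$, and insert $a2^{j/2}S(2^j\cdot-u)$. The resulting signal has at most $3Ns$ jumps. Its squared supremum norm is at most $C\mu^22^j\le Cc_1$. It therefore lies in $\mathcal S_k$ for small $c_1$.

Consider one occupied block, with all the others empty. Given $(u,a)$, its signal differs from $a\psi_{j,u}$ by a function satisfying the hypotheses of Lemma 4 with $\rho=C\mu N^{-3/2}/\varepsilon$. By (10), $N\rho^4\le Cc_1^4$. For small $c_1$, Pinsker's inequality shows that replacing the staircase by $a\psi_{j,u}$ changes the law of the data by at most $1/4$ in total variation. In the Haar case it changes nothing.

After this replacement, the likelihood ratio to the zero signal is

$$\frac1M\sum_u\frac{\bar p(Y_{j,u})}{p(Y_{j,u})}.$$

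By Lemma 1, its variance under $P_0$ is at most $51(1+\mu/\varepsilon)/M\le1/4$. This law is thus within $1/4$ of $P_0$ in total variation.

The occupied and empty laws are therefore at distance at most $1/2$. Adding the independent signals of the other blocks cannot increase that distance. So any test of the occupancy of a block errs with probability at least $1/4$.

Given an estimator $\hat f$, declare a block occupied if the norm of $\hat f$ on it exceeds $\mu/4$. An occupied block carries norm at least $\mu/2$, so each error entails a loss of at least $\mu^2/16$ on that block. Summing over the blocks proves the claim. □

PROPOSITION 4. *Under A1 and A2, $R(k,\varepsilon)\ge c\,r(k,\varepsilon)$. For the Haar wavelet and $k\ge3$, $R(k,\varepsilon)\ge c(k\varepsilon^2)^{1/3}$.*

PROOF. Assume A2. If $k<3N_0$, Proposition 3 suffices. Otherwise take

$$N=\max\Big\{N_0,\ \big\lfloor\min\{k/3,(k\varepsilon^2)^{-4/11}\}\big\rfloor\Big\},\qquad s=\Big\lfloor\frac k{3N}\Big\rfloor,\qquad\mu=c_2\varepsilon N^{5/4}.$$

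Since $k\varepsilon^2N^{11/4}\le C$, conditions (10) hold for small $c_2$. Lemma 5 gives $R\ge ck\varepsilon^2N^{3/2}\ge c\,r(k,\varepsilon)$.

For the Haar wavelet, apply Lemma 5 with $s=\lfloor k/3\rfloor$ and $\mu=c_2(\varepsilon/k)^{1/3}$. □

Propositions 1 to 4 establish the table of Section 1. In particular:

COROLLARY 3. *Under A1 and A2, for small $\varepsilon$ and $2\le k\le\varepsilon^{-2}$,*

$$\max\big\{c\,r(k,\varepsilon),\ \varepsilon^2e^{c\sqrt\ell}\big\}\ \le\ R(k,\varepsilon)\ \le\ r(k,\varepsilon)\,e^{C\sqrt\ell}.$$

*For the Haar wavelet and $3\le k\le\varepsilon^{-2}$, the MAP rule of Proposition 1 is minimax up to a constant among all estimators.*

The two branches of $r$ meet at $k=\varepsilon^{-8/15}$, where $r=\varepsilon^{2/3}$. With a Lipschitz wavelet, an interscale rule can thus handle $\varepsilon^{-8/15+o(1)}$ jumps at the risk that the best coefficientwise rule incurs for two.

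The constant in the exponent for fixed $k$ is not determined here, nor is the exact subpolynomial factor for growing $k$. For wavelets that are neither Haar nor Lipschitz, we have only Propositions 1 and 3 and Corollary 1. The tuning in Section 2.3 is asymptotic, and we make no claim about its performance at moderate sample sizes. All the results concern noise that is independent in the wavelet domain, as in (1).
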